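# State Estimation From Undecodable XOR Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks what a gateway loses by discarding the network coded packets that it cannot decode. We consider an unstable linear Gaussian plant, fixed-step quantizers of unrestricted word length, relays that send bitwise XORs, and i.i.d. packet losses. Performance is measured by the power-law exponent of the steady-state error tail. For almost every choice of system and sensor matrices, we show that an XOR gives the same exponent as all the packets it combines, provided the direct links all work with positive probability. Without direct links, the XOR of all the sensors still attains this exponent, up to the sign of the state. Some arithmetic restriction is necessary. For two or more identical subsystems with a rational pole $a>1$, the XOR alone can keep the error bounded in probability, up to order and signs, if and only if $a$ is not a power of two.

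## I. Introduction

When measurements of an unstable plant are dropped at random, the expected Kalman filter covariance diverges below a critical arrival rate [2]. Behind this threshold is a power-law tail of the estimation error [3], [4]. Stability conditions for several sensors, with raw or real-valued coded measurements, are given in [5].

Relays that XOR the packets of different sensors were studied for Kalman filtering in [6]. Leong and Quevedo [1] allow each relay either to forward one packet or to XOR several, and optimize this choice. Their gateway runs Gaussian elimination over $\mathbb Z_2$ and filters the measurements it recovers. An XOR that arrives without enough of its constituents is discarded, which is why forwarding wins on poor channels in [1].

Source statistics are known to help when network coded data are incomplete [7]–[9]. The error bounds of [7], [9] rely on random coding coefficients. Anytime codes for unstable plants [10], [11] require purpose-built encoders, and [12] uses the Kalman prediction to help decode a channel code. None of these results applies to the relay of [1], which takes a fixed XOR of ordinary binary numbers. To our knowledge, the value of its undecodable packets for tracking a plant has not been determined.

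We determine this value in terms of the tail exponent. For almost every unstable plant, and with direct links present, a sensor counts as received whenever it contributes to *any* received packet, decodable or not (Theorem 5.1). Relays that XOR everything they hear are then optimal, with no configuration search or feedback (Corollary 5.2). Theorem 5.4 treats a gateway that never receives a decodable packet, and Section VI shows how the answer depends on the arithmetic of the poles.

The proof combines three known ideas. Cryptanalysts have measured how poorly XOR preserves additive differences [13]. The leading digits of a geometric sequence obey Benford's law [14]. Finally, the low-order digits of a widely spread random variable are nearly uniform, as can be shown with characteristic functions [15]. Here the growing state of the plant supplies the randomness that random codes supply in [7], [9].

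## II. System Model

Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. The plant and its $M$ scalar sensors are
$$x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},$$
with $x_k\in\mathbb R^n$. The variables $x_0\sim N(0,\Sigma_0)$, $w_k\sim N(0,Q)$ and $v_{i,k}\sim N(0,R_i)$ are independent, with $\Sigma_0,Q>0$. The matrix $C$ has rows $C_i$, and $(A,C)$ is detectable.

Sensor $i$ transmits $\lfloor y_{i,k}\rfloor$ in two's complement, the quantizer step being absorbed into the scaling of $y_{i,k}$. Bit $\ell\ge0$ of its packet is thus $\lfloor y_{i,k}/2^\ell\rfloor \bmod 2$. This differs from [1], where the word length is fixed and the quantization noise is proportional to $\mathbb E[y_{i,k}^2]$. That noise diverges when a sensor sees an unstable mode, so we fix the step and let the word length grow. An XOR is no longer than its longest constituent.

At time $k$ the gateway receives a random family $\mathcal S_k$ of nonempty sets of sensors, together with the packets
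$$\bigoplus_{i\in S}\lfloor y_{i,k}\rfloor,\qquad S\in\mathcal S_k .$$
Direct and forwarded packets correspond to singletons. The $\mathcal S_k$ are i.i.d. and independent of the plant and its measurements. This covers the fading network of [1] whenever configurations and powers depend only on the current channel gains. Let
$$U_k=\bigcup_{S\in\mathcal S_k}S$$
be the set of sensors that contribute to some received packet.

Let $\mathcal P_L$ be the set of nonzero tuples $(P_1,\dots,P_M)$ of integer polynomials with degrees at most $L$ and coefficients of modulus at most $2^L$. We will use the following assumptions.

**(A1)** $A$ has no eigenvalue on the unit circle, and its unstable eigenvalues are semisimple. Listing one from each conjugate pair, they satisfy $|a_1|>\dots>|a_J|>1$, with $J\ge1$. For each $j$, the numbers $1$, $\log|a_j|$ and, if $a_j$ is not real, $\arg(a_j)/2\pi$ are linearly independent over $\mathbb Q$.

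Let $\mathbb F_j$ be $\mathbb R$ if $a_j$ is real and $\mathbb C$ otherwise. Let $V_j\subseteq\mathbb F_j^n$ be the eigenspace of $a_j$, of any dimension, and let $E\subseteq\mathbb R^n$ be the unstable subspace.

**(A2)** For every $L$ and $P\in\mathcal P_L$, the row vector $\sum_iC_iP_i(A)$ does not vanish on $E$.

**(A3)** There is $\tau\ge1$ such that, for all large $L$ and all $P\in\mathcal P_L$, the restriction of $\sum_iP_i(a_1)C_i$ to $V_1$ has norm at least $2^{-L^\tau}$.

Note that (A3) implies (A2).

**Lemma 2.1.** *(A1)–(A3) hold for Lebesgue-almost every $(A,C)$ for which $A$ has spectral radius above one. If $A=aI$ and $C=I$, then (A1) and (A2) hold for every transcendental $a>1$, and (A3) holds for almost every $a>1$.*

*Proof.* If a nonzero integer polynomial of degree at most $L$ has modulus below $2^{-L^4}$ at $a$, then $a$ is within $2^{-L^3}$ of one of its roots. Also $|\mathcal P_L|\le2^{M(L+2)^2}$. By the Borel–Cantelli lemma, almost every real or complex $a$ therefore satisfies $|P_i(a)|\ge2^{-L^4}$ for all large $L$ and all nonzero entries of tuples in $\mathcal P_L$. This gives (A3) for $aI$. The claims for transcendental $a$ are immediate.

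Almost every $A$ has simple eigenvalues, and near such a matrix the eigenvalue map is a submersion. So for almost every $A$, (A1) holds and $a_1$ has the property just described. Fix such an $A$ and a unit vector $v\in V_1$. If $P_i\ne0$ and the other rows of $C$ are given, the inequality $|\sum_{i'}P_{i'}(a_1)C_{i'}v|<2^{-2L^4}$ confines $C_iv$ to a disc of radius $2^{-L^4}$. Within a bounded set of matrices $C$, it therefore holds on a set of measure $O(2^{-L^4})$. Borel–Cantelli gives (A3) with $\tau=5$. ∎

**Definition 1.** Random variables $\varepsilon_k\ge0$ are *bounded in probability* if $\limsup_k\mathbb P(\varepsilon_k>D)\to0$ as $D\to\infty$. Their *tail exponent* is
$$\liminf_{D\to\infty}\frac{-\log\limsup_{k\to\infty}\mathbb P(\varepsilon_k>D)}{\log D}.$$

A tail exponent above 2 implies that every limiting distribution of $\varepsilon_k$ has a finite second moment. It does not imply $\sup_k\mathbb E[\varepsilon_k^2]<\infty$; see Remark 6.2.

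## III. Estimation With Undecoded Packets

At time $k$, draw a whole trajectory $(x'_t,y'_t)_{t\ge0}$ from its conditional distribution given the data received so far, and output $x'_k$ and $y'_k$. The primed trajectory depends on $k$. It has the same distribution as the true one, and it produces the same packets up to time $k$.

Let $\Pi$ be the spectral projection onto $E$, where $A$ is invertible, and put
$$X=\Pi x_0+\sum_{t\ge0}A^{-t-1}\Pi w_t .$$
This is a nondegenerate Gaussian vector in $E$, and $X=\sum_j\operatorname{Re}X_j$ for unique $X_j\in V_j$. We have
$$x_t=A^tX+\tilde x_t,\qquad y_t=\bar y_t+\eta_t,\qquad \bar y_t=CA^tX, \tag{1}$$
where $\tilde x_t$ and $\eta_t$ are centred Gaussian with covariances bounded in $t$. Indeed, $\tilde x_t=(I-\Pi)x_t-\sum_{l\ge t}A^{t-l-1}\Pi w_l$.

Let $g$ be a signed permutation matrix, possibly random and dependent on $k$, such that $gy'$ produces the same packets as $y$ up to time $k$. The choice $g=I$ is always allowed. Define
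$$e_j=a_j^k\,(gCX'_j-CX_j),\qquad \|e\|=\max_j\|e_j\|,\qquad d_m(e)=\sum_j\operatorname{Re}(a_j^{-m}e_j).$$
The two trajectories are then related at lag $m$ by
$$gy'_{k-m}=\bar y_{k-m}+d_m(e)+g\eta'_{k-m}. \tag{2}$$

## IV. Performance of the Estimator

Throughout this section we assume (A1), and that $e_j\in Y_j$ almost surely for fixed nonzero subspaces $Y_j\subseteq\mathbb F_j^M$. Define
$$q_j=\max_{u\in Y_j\setminus\{0\}}\mathbb P(U_k\cap\operatorname{supp}u=\emptyset),\qquad \kappa=\min_j\frac{\log(1/q_j)}{\log|a_j|}\in[0,\infty]. \tag{3}$$

We first record an elementary fact of the kind studied in [13]. Given positive integers $K$ and $\omega$, call an integer *light* if it is congruent modulo $2^K$ to a sum of at most $\omega$ numbers $\pm2^\ell$ with $0\le\ell<K$. There are at most $(2K+1)^\omega$ light residues.

**Lemma 4.1.** *If $\Delta$ is not light, then for each $K$-bit word $z$, at most a fraction $2^{-\omega}$ of the residues $b$ modulo $2^K$ satisfy $(b+\Delta)\oplus b=z$.*

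*Proof.* Let $Z$ be the set of positions of the ones in $z$, and let $b_\ell$ be the bits of a solution. Then $\Delta\equiv\sum_{\ell\in Z}(1-2b_\ell)2^\ell$, so $|Z|>\omega$. The same congruence determines $b_\ell$ for every $\ell\in Z\setminus\{K-1\}$. ∎

The spread of the true trajectory will be measured by
$$\Gamma(t,L)=\min_{P\in\mathcal P_L}\operatorname{Var}\Big(\sum_iC_iP_i(A)A^tX\Big).$$

**Lemma 4.2.** *For each $0<\gamma<\kappa$ there is $h_0$ with the following property. If integers $k,s,h$ satisfy*
$$h_0\le h\le s-\sqrt s,\qquad k\ge h^2,\qquad \Gamma(k-h^2,h^2)\ge4^sh^2, \tag{4}$$
*then $\mathbb P(2^s\le\|e\|<2^{s+1})\le2^{-\gamma h}$.*

*Proof.* We choose constants $\epsilon,\omega,K,H,h_0$ in this order. No constant depends on $k$, $s$, $h$ or $e$.

*Step 1: Reduction to finitely many errors.* Except with probability $O(h^2\exp(-c4^{\sqrt h}))=o(2^{-\gamma h})$, we have $\|\eta_t\|,\|\eta'_t\|\le2^{s-h}$ for $k-h^2<t\le k$. The shell $\{e\in\prod_jY_j:2^s\le\|e\|<2^{s+1}\}$ contains a net of mesh $2^{s-h}/J$ with $O(2^{2MJh})$ points. Rounding $e$ to this net changes each $d_m(e)$ by at most $2^{s-h}$.

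Call a net point $e$ *confusable* if, for every $0\le m<h^2$, there are vectors $\rho,\rho'$ with $\|\rho\|\le2^{s-h}$ and $\|\rho'\|\le2^{s-h+1}$ such that
$$\bar y_{k-m}+\rho\quad\text{and}\quad\bar y_{k-m}+d_m(e)+\rho' \tag{5}$$
give the same packet for every $S\in\mathcal S_{k-m}$. By (2), it suffices to bound the probability that some net point is confusable.

*Step 2: Many packets involve a sensor that sees the error.* For $e$ in the shell, let $\sigma_m=\max_j|a_j|^{-m}\|e_j\|$, and let $j(m)$ be the smallest maximizer. It is nondecreasing in $m$. Let $N_e$ be the first $m$ with $\sigma_m<2^{s-h}$. Then $N_e\le N:=\lceil(h+1)/\log|a_J|\rceil$, and $N\le h^2$ for large $h$. Since $\sigma_{m+1}\ge\sigma_m/|a_{j(m)}|$,
$$\prod_{m<N_e}|a_{j(m)}|\ge2^h. \tag{6}$$

For $e_j\ne0$, let $I_j=\{i:|e_{j,i}|\ge c_0\|e_j\|\}$. For a small enough constant $c_0>0$, this set contains the support of a nonzero vector of $Y_j$. Indeed, if a set $I$ contains no such support, projection onto the other coordinates is injective on $Y_j$. Then $\max_{i\notin I}|u_i|\ge c_I\|u\|$ on $Y_j$ for some $c_I>0$, and taking $c_0\le c_I$ excludes $I_j=I$.

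Call a lag $m<N_e$ *covered* if $U_{k-m}$ meets $I_{j(m)}$. Fix a finite $\gamma_1\in(\gamma,\kappa]$. Lags fail to be covered independently, each with probability at most $q_{j(m)}\le|a_{j(m)}|^{-\gamma_1}$. By (6), the probability that at most $\epsilon h$ lags are covered is at most
$$2^{-\gamma_1h}\,|a_1|^{\gamma_1\epsilon h}\sum_{l\le\epsilon h}\binom Nl .$$
This event depends on $e$ only through $(j(m))_{m<N_e}$ and the sets $I_j$, for which there are at most $(N+1)^J2^{MJ}$ possibilities. We can thus fix $\epsilon>0$ so that, except with probability $o(2^{-\gamma h})$, *every* $e$ in the shell has more than $\epsilon h$ covered lags.

Next choose $\omega$ so large that
$$\beta:=2\cdot9^{2M}2^{-\omega}\quad\text{satisfies}\quad\beta^{\epsilon/2}\le2^{-2MJ-\gamma-1}. \tag{7}$$

*Step 3: The leading digits of the error are rarely light.* For $m<N_e$, $j=j(m)$ and $i\in I_j$, put
$$\ell(i,m)=\big\lfloor\log|a_j^{-m}e_{j,i}|\big\rfloor-K,\qquad u=a_j^{-m}e_{j,i}\,2^{-\ell(i,m)-K}.$$
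Then $\ell(i,m)+K\le s$ and $1\le|u|<2$. Call $m$ *good* if, for every $i\in I_{j(m)}$, we have $\ell(i,m)\ge s-h$ and the integer $\lfloor d_m(e)_i/2^{\ell(i,m)}\rfloor$ is more than 8 away from every light integer.

We have $2^{\ell(i,m)}\ge c_0\sigma_m2^{-K-1}$. Hence $\ell(i,m)<s-h$ for only $O(1)$ lags. The ratio of the sizes of any two modes is geometric in $m$ with ratio different from one. So, apart from $O(1)$ further lags, the modes other than $j(m)$ contribute at most $2^{\ell(i,m)}$ to $d_m(e)_i$. A remaining lag can fail to be good only if, for some $i$,
$$2^K|\operatorname{Re}u|\text{ is within 10 of a light integer}. \tag{8}$$

Condition (8) confines $|\operatorname{Re}u|$ to finitely many intervals of total length $O((2K+1)^\omega2^{-K})$. On an interval of lags where $j(m)=j$, the point $\log|u|$, together with $\arg(u)/2\pi$ if $a_j$ is not real, follows a rotation of the circle or torus. By (A1) this rotation is uniquely ergodic: orbit averages of a continuous function converge to its integral, uniformly in the starting point [16].

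Under the uniform measure $|\operatorname{Re}u|$ has a density, so the measure of the set (8) tends to zero as $K\to\infty$. Majorizing its indicator by a continuous function, we can fix $K$ so that, for large $h$ and every $e$, at most $\epsilon h/2$ lags $m<N_e$ are not good.

*Step 4: The test given by one packet.* Condition on a realization of $(\mathcal S_t)$ outside the exceptional event of Step 2. This does not change the distribution of $X$. Fix a net point $e$, and select $T=\lceil\epsilon h/2\rceil$ lags that are both covered and good. For each, choose $S_m\in\mathcal S_{k-m}$ and $i_m\in S_m\cap I_{j(m)}$, and put
$$\ell_m=\ell(i_m,m),\qquad\Delta_i=\lfloor d_m(e)_i/2^{\ell_m}\rfloor,\qquad\theta_m=2^{-\ell_m-K}\bar y_{k-m}\bmod1.$$

For $\theta$ in the torus $\mathbb T^M$, write $b_i=\lfloor2^K\theta_i\rfloor$. Let $G_m$ be the set of $\theta$ for which
$$\bigoplus_{i\in S_m}(b_i+\alpha_i)=\bigoplus_{i\in S_m}(b_i+\Delta_i+\alpha'_i)\pmod{2^K} \tag{9}$$
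holds for some $\alpha,\alpha'\in\{-4,\dots,4\}^M$. Fix $\alpha$, $\alpha'$ and all $b_i$ with $i\ne i_m$. Since $m$ is good, Lemma 4.1 applies to coordinate $i_m$. Hence $G_m$ has measure at most $9^{2M}2^{-\omega}=\beta/2$.

Suppose $e$ is confusable. Comparing bits $\ell_m,\dots,\ell_m+K-1$ of the packets in (5) shows that $\theta_m$ satisfies (9) with $-1\le\alpha_i\le1$ and $-2\le\alpha'_i\le3$. So every point within $2^{-K}$ of $\theta_m$ lies in $G_m$.

*Step 5: The tests are nearly independent.* Let $F$ be a product Fejér kernel on $\mathbb T^M$, of degree $H$ in each variable, with at least half of its mass within $2^{-K}$ of the origin. Then $f_m=2F*1_{G_m}$ is a nonnegative trigonometric polynomial whose Fourier coefficients have modulus at most $\beta$. If $e$ is confusable, then $f_m(\theta_m)\ge1$ for every selected lag. Therefore
$$\mathbb P(e\text{ confusable})\le\mathbb E\prod_mf_m(\theta_m)\le\beta^T\sum_\nu\Big|\mathbb E\exp\Big(2\pi\mathrm i\sum_m\nu_m\cdot\theta_m\Big)\Big|,$$
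where each $\nu_m$ ranges over $\{-H,\dots,H\}^M$. Modulo one,
$$\sum_m\nu_m\cdot\theta_m=2^{-s}\sum_iC_iP_i(A)A^{k-h^2}X,\qquad P_i(z)=\sum_m\nu_{m,i}\,2^{s-\ell_m-K}z^{h^2-m}. \tag{10}$$
The coefficients of $P_i$ are integers of modulus at most $H2^h\le2^{h^2}$. For $\nu\ne0$, condition (4) shows that the Gaussian variable in (10) has variance at least $h^2$. Thus, for large $h$,
$$\mathbb P(e\text{ confusable})\le\beta^T\big(1+(2H+1)^{MT}\exp(-2\pi^2h^2)\big)\le2\beta^T .$$
By (7), the sum over the net is $O(2^{-(\gamma+1)h})$. Adding the exceptional probabilities of Steps 1 and 2 proves the lemma. ∎

**Lemma 4.3.** *If (A2) holds and $\|e\|$ is bounded in probability, then its tail exponent is at least $\kappa$.*

*Proof.* The set $\mathcal P_L$ is finite and $A$ is expanding on $E$, so (A2) gives $\Gamma(t,L)\to\infty$ as $t\to\infty$. For fixed large $s$ and $h=s-\lceil\sqrt s\rceil$, condition (4) therefore holds for all large $k$. Hence, for $0<\gamma<\kappa$ and large $s_0<s_1$,
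$$\limsup_k\mathbb P(\|e\|\ge2^{s_0})\le\sum_{s\ge s_0}2^{-\gamma(s-\lceil\sqrt s\rceil)}+\limsup_k\mathbb P(\|e\|\ge2^{s_1}).$$
Letting $s_1\to\infty$ shows that the tail exponent is at least $\gamma$. ∎

## V. Optimal Tail Exponent

### A. Networks with direct links

**Theorem 5.1.** *Assume (A1) and (A2), and that $\mathcal S_k$ contains all $M$ singletons with positive probability. The largest tail exponent of $\|x_k-\hat x_k\|$ over all estimators is*
$$\kappa=\min_j\ \min_{v\in V_j\setminus\{0\}}\frac{-\log\mathbb P(C_iv=0\text{ for all }i\in U_k)}{\log|a_j|}, \tag{11}$$
*and $\hat x_k=x'_k$ attains it. In particular, the optimal exponent does not change if every XOR is replaced by all of its constituent packets.*

*Proof.* Take $g=I$ and $Y_j=CV_j$. By detectability $C$ is injective on each $V_j$. So (3) agrees with (11), and (1) gives
$$\|x_k-x'_k\|\le c\|e\|+\|\tilde x_k\|+\|\tilde x'_k\|. \tag{12}$$

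When all singletons arrive at time $t$, we have $\|y_t-y'_t\|<1$. Suppose this happens at $n$ consecutive times among the last $L$. Since $(A,C)$ is observable on $E$,
$$\|e\|\le c_L\Big(1+\max_{k-L<t\le k}(\|\eta_t\|+\|\eta'_t\|)\Big).$$
The probability of such a run tends to one as $L\to\infty$, so $\|e\|$ is bounded in probability. Lemma 4.3 and (12) give a tail exponent of at least $\kappa$.

For the converse, let $v\in V_j$ attain $q_j$, and put $b=\operatorname{Re}v$. Then $\|A^Lb\|\ge c|a_j|^L$. Write $w_{k-L-1}=Zb+w^\perp$, where $Z$ is a nondegenerate scalar Gaussian independent of $w^\perp$.

With probability $q_j^{L+1}$, every sensor in $U_{k-L}\cup\dots\cup U_k$ has $C_iv=0$. On this event the data do not depend on $Z$, while $x_k$ contains the term $ZA^Lb$. Any estimate is then within $D$ of $x_k$ with conditional probability $O(D|a_j|^{-L})$. Choose $L=\log D/\log|a_j|+O(1)$ to make this at most $1/2$. For all large $k$, the error exceeds $D$ with probability at least $q_j^{L+1}/2$, which gives the upper bound. ∎

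The estimator need not be randomized. By the symmetrization inequality, the coordinatewise posterior median has the same tail exponent.

**Corollary 5.2.** *Consider the network of [1] with the quantizer of Section II, fixed powers, and a positive success probability on every direct link. Assume (A1) and (A2). Let each relay send the XOR of all the packets it has heard in the current step. The resulting tail exponent is optimal among all schemes in which a relay's packet is a function, of any length, of the packets heard in that step and of feedback from the gateway.*

*Proof.* With this rule, $U_k$ is the set of sensors joined to the gateway by a working path at time $k$. Under any competing scheme, induction on time shows that the data are a function of the channel variables and of the $y_{i,t}$ with $i\in U_t$. The converse in Theorem 5.1 uses nothing else. ∎

The competing schemes include the covariance-dependent configuration selection of [1].

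### B. Networks without direct links

Suppose now that the gateway receives the XOR of all $M$ packets with probability $\mu>0$, and otherwise nothing. We call this the *XOR-only network*. For $M\ge2$, Gaussian elimination never recovers a measurement.

For non-integer $y$, the word $\lfloor-y\rfloor$ is the bitwise complement of $\lfloor y\rfloor$. The XOR is therefore almost surely invariant under the group $\mathcal G$ of signed permutation matrices with an even number of minus signs. We first show that this is the only ambiguity in the dominant mode $\xi=CX_1$.

**Lemma 5.3.** *In the XOR-only network, assume (A1), and that the $\xi_i$ are almost surely nonzero and distinct up to sign. Then $\min_{g\in\mathcal G}\|g\xi'-\xi\|\to0$ in probability as $k\to\infty$.*

*Proof.* For $u\in\mathbb F_1$, let
$$f_\xi(u)=\prod_i(-1)^{\lfloor\operatorname{Re}(u\xi_i)\rfloor}.$$
By (A1), the numbers $a_1^t2^{-\ell}$ with $\ell\ge0$ visit each open ball of $\mathbb C\setminus\{0\}$ for infinitely many $t$. In the real case the same holds for each open interval of $(0,\infty)$. Using a countable base, this remains true almost surely when $t$ is restricted to reception times.

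Almost surely $y_t=\operatorname{Re}(a_1^t\xi)+o(|a_1|^t)$. Suppose $a_1^t2^{-\ell}\to u$ along reception times $t\to\infty$, and no $\operatorname{Re}(u\xi_i)$ is an integer. Then bit $\ell$ of the received XOR, written as $\pm1$, eventually equals $f_\xi(u)$.

Let $\xi''$ be a conditionally independent copy of $\xi$ given the entire infinite record. Then almost surely $f_\xi f_{\xi''}=1$ away from the jumps of the $2M$ factors. In the real case, negative $u$ are covered because this product is even.

A pair with $\xi_i=\pm\xi''_{i'}$ contributes the constant $\pm1$ to the product. Remove all such pairs. If any numbers remain, let $\zeta$ be one of largest modulus. Every other remaining $\zeta'$ satisfies $|\operatorname{Re}(\zeta'/\zeta)|<1$. So there is a point $u$, equal or close to $1/\zeta$, with $\operatorname{Re}(u\zeta)=1$ and $0<|\operatorname{Re}(u\zeta')|<1$ for all these $\zeta'$. Exactly one remaining factor jumps at $u$, a contradiction. All the numbers are therefore paired, and the product of the signs is $+1$. Hence $\xi''\in\mathcal G\xi$.

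It follows that the orbit $\mathcal G\xi$ is almost surely a measurable function of the infinite record. It is thus a limit in probability of functions $O_k$ of the data up to time $k$. Since $(\xi',O_k)$ and $(\xi,O_k)$ have the same distribution, the triangle inequality for the distance between orbits proves the claim. ∎

**Theorem 5.4.** *In the XOR-only network, assume (A1) and (A3). The largest tail exponent of $\min_{g\in\mathcal G}\|y_k-g\hat y_k\|$ over all estimators is*
$$\kappa=\frac{-\log(1-\mu)}{\log|a_1|}.$$
*Suppose also that no element of $\mathcal G$ other than $\pm I$ maps $CV_1$ onto itself. Then $\kappa$ is also the largest tail exponent of $\|x_k-\hat x_k\|$ for odd $M$, and of $\min_\pm\|x_k\pm\hat x_k\|$ for even $M$. All these assumptions hold for almost every $(A,C)$ with $A$ unstable.*

*Proof.* Take $Y_j=\mathbb F_j^M$, so that $q_j=1-\mu$ for all $j$. Let $g\in\mathcal G$ minimize $\|g\xi'-\xi\|$. By (A3), Lemma 5.3 applies. The modes with $j>1$ grow more slowly, so
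$$\|e\|/|a_1|^k\to0\quad\text{in probability}. \tag{13}$$

For an integer $s$, put $r=k\log|a_1|-s$, and for $r>0$ let $h=\lfloor\min(s/2,r^{1/(3\tau)})\rfloor$. By (A3), for large $h$,
$$4^{-s}\,\Gamma(k-h^2,h^2)\ge c\,4^{\,r-h^2\log|a_1|-h^{2\tau}} .$$
Since $h^{2\tau}\le r^{2/3}$, condition (4) holds whenever $s$ and $r$ exceed a large constant $s_0$. Summing Lemma 4.2 over these $s$ gives
$$\mathbb P(\|e\|\ge2^{s_0})\le2^\gamma\sum_{l\ge s_0}\Big(2^{-\gamma l/2}+2^{-\gamma l^{1/(3\tau)}}\Big)+\mathbb P\big(\|e\|>2^{-s_0}|a_1|^k\big). \tag{14}$$
The last term tends to zero as $k\to\infty$ by (13), and the sum tends to zero as $s_0\to\infty$. So $\|e\|$ is bounded in probability. Lemma 4.3 and (2) show that $\hat y_k=y'_k$ attains $\kappa$.

For the state, note that $\xi$ has a density on $CV_1$. It almost surely has positive distance from each image of $CV_1$ under $\mathcal G$ that differs from $CV_1$. Since $\xi'\in CV_1$, Lemma 5.3 gives $\mathbb P(g=\pm I)\to1$. On that event (12) holds with $\pm x'_k$ in place of $x'_k$, and $-I\in\mathcal G$ only for even $M$.

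The converse of Theorem 5.1 applies with $j=1$. We use that $\|CA^Lb\|\ge c|a_1|^L$, and replace one ball of radius $D$ by at most $|\mathcal G|$ balls.

Finally, the additional assumption holds if $V_1$ is spanned by a vector $v$ with the $|C_iv|$ distinct and nonzero. Together with Lemma 2.1, this proves the last claim. ∎

For even $M$, the data are unchanged when the whole trajectory changes sign, so the conditional mean of $x_k$ is zero. The packets are then worthless in mean square, although they locate the state up to its sign.

## VI. A Special Case

Let $A=aI$ and $C=I$, with $a>1$ and $M\ge2$. Each sensor then observes its own subsystem, and no fixed real linear combination of the sensors makes the plant detectable.

Suppose the direct links succeed independently with probability $\lambda\in(0,1)$. One relay hears every sensor and delivers the XOR of all $M$ packets, independently, with probability $\mu$. For transcendental $a$, Theorem 5.1 gives the exponent $\log(1/q)/\log a$, where
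$$q=\begin{cases}(1-\lambda)(1-\mu\lambda^{M-1})&\text{if only decoded measurements are used},\\(1-\lambda)(1-\mu)&\text{if all packets are used}.\end{cases} \tag{15}$$
The first line follows by replacing $\mathcal S_k$ with the decoded singletons. The second is what $M$ forwarding relays, one for each sensor, would achieve. For $M=4$, $\lambda=0.2$ and $\mu=0.9$, the exponent exceeds 2 up to $a\approx1.12$ in the first case, and up to $a\approx3.54$ in the second.

Rational poles violate (A2). The next result shows that they do not all behave alike.

**Theorem 6.1.** *Let $A=aI$, $C=I$ and $M\ge2$, with $a>1$ rational.*

*(i) In the XOR-only network, some estimator keeps $\min_{g\in\mathcal G}\|y_k-g\hat y_k\|$ bounded in probability if and only if $a$ is not a power of two.*

*(ii) If $a$ is a power of two, then in the network above with direct links, every state estimator has tail exponent at most $-2\log(1-\lambda)/\log a$. For $\mu>\lambda$, this is smaller than the exponent given by the second line of (15).*

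*Proof.* Suppose first that $a$ is not a power of two. Then its $p$-adic valuation is nonzero for some odd prime $p$. So (A1) holds, and Lemma 5.3 gives (13). We adapt the proof of Lemma 4.2, with $r=k\log a-s$ and $h=\lfloor\min(s/2,r^{1/3})\rfloor$.

Choose $\omega$ with $\beta\le1/2$, and $K$ such that the set (8) has measure below $1/4$. Choose $H$ as in Step 5, and an integer $\Lambda$ with $p^\Lambda>H$. Use a net of mesh $2^{s-K-1}$, which has $O(1)$ points. For each net point, fix $i$ with $|e_i|=\|e\|$. Since $d_m(e)=a^{-m}e$, the rounding error at lag $m$ is at most $2^{\ell(i,m)}$, which is all that Step 4 requires.

Consider only lags $m\le(h-K)/\log a$ that are multiples of $\Lambda$, and test goodness only in coordinate $i$. The number $\Lambda\log a$ is irrational, so for large $h$ at least half of these lags are good. By a Chernoff bound, the XOR arrives at $T\ge ch$ good lags, except with probability exponentially small in $h$. Select these lags in Step 4.

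In (10), each nonzero $\nu_{m,i}$ has $p$-adic valuation in $[0,\Lambda)$. The nonzero terms of $P_i(a)$ therefore have distinct valuations, so $P_i\ne0$ implies $P_i(a)\ne0$. If $b$ is the denominator of $a$, it follows that $|P_i(a)|\ge b^{-h^2}$. For $\nu\ne0$, the variance in Step 5 is thus at least $c4^r(ab)^{-2h^2}$, which exceeds $h^2$ for large $r$.

Hence $\mathbb P(2^s\le\|e\|<2^{s+1})\le2^{-\gamma h}$ for some $\gamma>0$ and all large $s$ and $r$. The sum (14), with $\tau=1$, shows that the error is bounded in probability.

Now let $a$ be a power of two, and fix $t\le k$. Write
$$y_{t+m}=a^m(x_t+\zeta_m),\qquad\zeta_m=\sum_{l<m}a^{-l-1}w_{t+l}+a^{-m}v_{t+m}.$$
The sequence $(\zeta_m)$ is independent of $x_t$ and the past, and its distribution does not depend on $t$. Choose a power of two $B\ge1$ such that $\sup_m\|\zeta_m\|<B/4$ with probability at least $1/2$, and work on this event.

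Condition on the trajectory before time $t$. Let $z\in(2B\mathbb Z)^M$ be nearest to the conditional mean of $x_t$, and put $\Omega=z+(B/4,3B/4)^M$. If $x_t\in\Omega$, the bit of weight $a^mB$ is zero in every $\lfloor y_{i,t+m}\rfloor$. Adding $(B,B,0,\dots,0)$ to $x_t$ sets this bit for sensors 1 and 2 and changes no other bit. The XOR is therefore unchanged at all times.

The conditional density of $x_t$ is bounded below on $\Omega$ and on its translate, uniformly in $t$. Suppose neither sensor 1 nor sensor 2 is heard directly during $[t,k]$. The paired outcomes then give the same data, while their values of $x_{1,k}$ differ by $a^{k-t}B$. So every estimator errs by at least $a^{k-t}B/2$ with conditional probability bounded away from zero. The event just assumed has probability $(1-\lambda)^{2(k-t+1)}$, which proves (ii).

For the XOR-only network, take $t=0$, so that $z=0$. The paired values of $\sum_i|y_{i,k}|$ differ by $2a^kB$, and this sum is $\mathcal G$-invariant. The error in (i) is therefore at least $a^kB/M$ with probability bounded away from zero. ∎

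Thus identical subsystems with pole 3 or 1.1 can be tracked from their XOR alone, up to order and signs, while those with pole 2 or 4 cannot.

**Remark 6.2.** The order of limits in Definition 1 matters. Take $Q=\Sigma_0=I$ in the network with direct links. Until sensor 1 or sensor 2 has been heard directly, their joint sign is unknown. Hence every estimator has mean square error at least $(1-\lambda)^{2k+2}a^{2k}$. This can diverge even when $\kappa>2$, through an event whose probability tends to zero.

## VII. Conclusion

For almost every unstable plant with fixed-step quantization and working direct links, an undecodable XOR is worth as much as its constituents in terms of the steady-state tail exponent. The same holds, up to sign, when the gateway receives only the XOR of all the sensors. By this measure, the disadvantage of XOR relative to forwarding comes entirely from discarding packets at the gateway. Our estimator samples from the posterior, and we have not given an efficient implementation. The exact exponent for algebraic poles and the case of fixed-length packets also remain open.
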